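# Large-sample degeneracy of EM in correctly specified univariate Gaussian mixtures: two components versus three

Claude

*Autonomous unpublished manuscript*

**Abstract**

With free variances, the EM algorithm for Gaussian mixtures may drive a variance to zero, and the usual remedy is to restart it. We determine for which numbers of components this difficulty always disappears in large samples from a correctly specified univariate model. For every mixture of two distinct Gaussians, it does. Given a compact set of starting values, almost surely for all large $n$, every two-component run started in that set stays forever in a fixed compact set and converges. No separation or symmetry is assumed. For every $K\ge3$ this fails: for some $K$-component mixtures, with probability tending to one, almost every start in a fixed open set leads to a standard deviation of order $(\log n)/n$ or less. Finally, if runs are aborted at a fixed variance tolerance, there are mixtures for which a standard random initialization needs a number of restarts exponential in $K$.

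**Keywords**

Degeneracy, EM algorithm, Gaussian mixtures, random restarts, variation diminishing, Łojasiewicz inequality.

## 1 Introduction

Gaussian mixtures are usually fitted by the EM algorithm (Dempster et al. 1977, McLachlan and Peel 2000). Write $\phi_z$ for the normal density with parameter $z=(\mu,v)$, where $v=\sigma^2$ is the variance. A univariate mixture with $K$ components has density

$$f(x|\theta)=\sum_{k=1}^K p_k\phi_{z_k}(x),$$

where $\theta$ ranges over the set $\Theta_K$ defined by $p_k>0$, $\sum_kp_k=1$ and $v_k>0$. The likelihood of an i.i.d. sample $x_1,\dots,x_n$ is unbounded on $\Theta_K$ (Day 1969). A run of EM is said to *degenerate* if its likelihood tends to infinity, which forces a variance to zero.

Biernacki and Chrétien (2003) proved that degenerate solutions attract EM, and do so very quickly. Ingrassia and Rocci (2011) treated the multivariate case. Such results support the practice of discarding a degenerate run and starting again. They are local, however, and do not say whether a run started at ordinary parameter values ever comes near a singularity. This can happen: the example of Biernacki and Chrétien has two components, eleven observations and very large initial variances. Is it only a small-sample accident?

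Convergence theory has left this question aside. The results of Wu (1983) assume compact level sets, which is false here, and the contraction results of Redner and Walker (1984) concern starts near the consistent root. The global analyses of Xu et al. (2016), Daskalakis et al. (2017) and Balanov and Bendory (2026) take the variances as known, so that degeneracy cannot occur.

We show that, for correctly specified models, the answer depends on $K$. Section 2 contains the main result. In large samples from any mixture of two distinct Gaussians, no two-component run started in a given compact set degenerates. To our knowledge, this is the first guarantee for unconstrained EM with unknown proportions, means and variances that covers all such mixtures and arbitrary compact sets of starts. Section 3 shows that the confinement behind this result fails for every $K\ge3$, and that restarting at a fixed tolerance can be exponentially costly. The last section discusses consequences and limits.

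## 2 EM algorithm with two components

In this section $K=2$, and the true density $f_0$ is a mixture of two distinct normal densities with positive proportions.

**Theorem 1** *For every compact set $\mathcal C\subset\Theta_2$ there is a compact set $\mathcal C'\subset\Theta_2$ with the following property. Almost surely, for all large $n$, every EM run started in $\mathcal C$ stays in $\mathcal C'$ at all iterations and converges to a root of the likelihood equations.*

A law of large numbers controls only finitely many iterations. We therefore exhibit two regions from which a sample run is safe forever. We then show that every population run either reaches one of them or returns to a fixed compact set. This plan is borrowed from the theory of uniform persistence (Hofbauer and So 1989).

### 2.1 Notations

EM is affine equivariant. We may thus assume that $f_0$ has mean 0 and variance 1. After slightly enlarging $\mathcal C$, we may also standardize the sample. Put $z^*=(0,1)$ and

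$$\phi=\phi_{z^*},\qquad r=f_0/\phi,\qquad u(z)=\int\phi_z\,r .$$

Thus $u-1$ is the gradient function of Lindsay (1983) at the best single Gaussian. The letters $c,C$ denote positive constants that may change from line to line. "For large $n$" means almost surely for all large $n$.

Let $P$ be the true or the empirical law, with expectation $E$, and let $\tau_k=p_k\phi_{z_k}/f$. An EM step $\theta\mapsto\theta^+$ sets $p_k^+=E\tau_k$ and takes for $z_k^+$ the mean and variance of the law $\tau_k\,dP/p_k^+$. The *gain* of $\theta$ is $E\log(f/\phi)$. We write $M,G$ for the population map and gain, and $M_n,G_n$ for the sample ones. By the uniform law of large numbers, $M_n\to M$ and $G_n\to G$ uniformly on compact subsets of $\Theta_2$, almost surely.

Both maps take values in the set $\mathcal M$ of mixtures with mean 0 and variance 1. For $\theta\in\mathcal M$, the unindexed symbols $p,z,\tau$ refer to the lighter component, and $\tilde\phi$ is the density of the other one. We use

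$$q=\frac p{1-p},\qquad \zeta=(\mu,\xi)=(\mu,\ \mu^2+v-1),\qquad m=1+\mu^2+v,$$

$$\lambda=\frac{p^+}{p},\qquad d\nu=\frac{\tau\,dP}{p^+},\qquad \kappa=KL(\phi_{z^+}\|\phi_z).$$

The pair $(p,\zeta)$ determines $\theta$ up to labels, since the heavier component has $\tilde\zeta=-q\zeta$.

The joint laws of label and observation form an exponential family, with expectation parameters $p_k,\ p_k\mu_k,\ p_k(\mu_k^2+v_k)$. Two standard facts follow. First, by Fisher's identity, the EM increment of these parameters is the gradient of the gain for the Fisher metric of that family. Second, the gain increases at least by the Kullback–Leibler divergence of the new joint law from the old one. In particular, for $G$ and likewise for $G_n$,

$$G(\theta^+)-G(\theta)\ \ge\ p(\lambda\log\lambda-\lambda+1)+p^+\kappa. \tag{1}$$

In the population, put $\chi=E(\tau/p^+)^2$, so that $1\le\chi\le1/p^+$. The inequalities of Jensen, Chebyshev and Cauchy–Schwarz give

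$$e^{c\int x^2d\nu}\le\int e^{cx^2}d\nu\le C\sqrt\chi,\qquad \tfrac34\le\nu(|x-\mu^+|\le2\sigma^+)\le C\sqrt{\chi\sigma^+}.$$

Hence

$$m^+\le C\log(e\chi),\qquad \sigma^+\ge c/\chi. \tag{2}$$

These bounds apply to either component of any $\theta\in\Theta_2$. With $\ell=\log(1/p)$, every $\theta$ in the range of $M$ therefore satisfies

$$m\le C\ell,\qquad\sigma\ge cp,\qquad|\tilde\zeta|\le Cpm,\qquad P(|x-\mu|\le2\sigma)\ge\tfrac34p. \tag{3}$$

On the range of $M$, a lower bound on $p$ thus confines $\theta$ to a compact set.

### 2.2 Runs with positive gain

**Proposition 1** *Let $\mathcal D\subset\Theta_2$ be compact and $a>0$. There is a compact $\mathcal D'$ such that, for large $n$, every sample run started in $\mathcal D\cap\{G_n\ge a\}$ stays in $\mathcal D'$.*

**Proof** We have $\log f=\sum_k\tau_k\log(p_k\phi_{z_k}/\tau_k)\le\sum_k\tau_k\log\phi_{z_k}$. Taking expectations and maximizing over the $z_k$, with the $\tau_k$ fixed, gives

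$$G(\theta)\le-\sum_kp_k^+\log\sigma_k^+ .$$

By (3), the right side is at most $o(1)$ as $\min_kp_k^+\to0$. So $M$ sends $\{G\ge a/2\}$ into a compact set.

Let $\mathcal D'$ be a compact set containing $\mathcal D$ and a neighborhood of that set. For large $n$, if $\theta\in\mathcal D'$ and $G_n(\theta)\ge a$, then $G(\theta)\ge a/2$ and $M_n(\theta)\in\mathcal D'$. Since $G_n$ does not decrease along a run, the result follows by induction. ∎

### 2.3 Runs near the single Gaussian

The fixed points $\zeta=0$, at which the two components coincide, form a segment that reaches $p=0$. We must prevent sampling errors from carrying a run down this segment.

**Proposition 2** *There are $\delta_0,c>0$ such that the following holds for large $n$. A sample run started in*

$$\mathcal N=\{\theta\in\mathcal M:\ p<\delta_0,\ |\zeta|<\delta_0\}$$

*with proportion $p_0$ satisfies $cp_0\le p\le1/4$ and $|\zeta|\le1/4$, either forever, or up to and including an iteration at which $G_n\ge cp_0$.*

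**Proof** We establish a Łojasiewicz inequality, uniform in $n$, for $\Gamma(p,\zeta)=G_n/p$.

*Expansion.* Write $\phi_z/\phi=1+\mu x+\xi(x^2-1)/2+e(\zeta;x)$, where $e$ vanishes to second order at $\zeta=0$. Then $f/\phi=1+pD$ with $D=e(\zeta)+e(-q\zeta)/q$. With $U(\zeta)=Ee(\zeta)$, this gives

$$\Gamma=U(\zeta)+\frac{U(-q\zeta)}q-p\,E\Big[D^2\int_0^1\frac{y\,dy}{1+ypD}\Big]. \tag{4}$$

For $p\ge0$ and $(p,\zeta)$ in a small fixed neighborhood of the origin, the integrands and their derivatives up to order six are at most $Ce^{\epsilon x^2}$, with $\epsilon$ as small as we wish. The sample averages of this bound stay bounded, so all Taylor estimates below are uniform for large $n$. The last expectation in (4) vanishes to fourth order at $\zeta=0$.

Let $\beta$ and $\gamma$ be the sample skewness and excess kurtosis. The Hermite expansion of $\phi_z/\phi$ shows that $U=U_0+R$, where

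$$U_0=\frac\beta6(3\mu\xi-2\mu^3)+\frac\gamma{24}(3\xi^2-2\mu^4)$$

and the Taylor expansion of $R$ contains only monomials $\mu^i\xi^j$ with $i+2j\ge5$. Put $N=|\xi|+|\beta\mu|+\mu^2$, so that $|\zeta|^2\le N\le C|\zeta|$. Bounding each term of (4), we obtain

$$|\Gamma|+|\partial_p\Gamma|\le CN^2,\qquad |\mu\,\partial_\mu(\Gamma-U_0)|+N|\partial_\xi(\Gamma-U_0)|\le C(p+|\zeta|)N^2. \tag{5}$$

*Gradient inequality.* Let $g=|\nabla_\zeta\Gamma|$. We claim that, for $\delta$ small and $p,|\zeta|\le\delta$,

$$N^2\le C|\zeta|\,g. \tag{6}$$

If $f_0$ has nonzero skewness, the Hessian of $U$ at 0 has determinant $-\beta^2/4$, which stays away from zero. Since $\nabla_\zeta\Gamma(p,0)=0$, we get $g\ge c|\zeta|$, and (6) follows.

Otherwise $\gamma$ stays away from zero, by Lemma 1(c) of the Appendix. The vector field $X=-\mu\partial_\mu+(\xi+4\beta\mu/\gamma)\partial_\xi$ has length at most $C|\zeta|$, and

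$$\gamma\,XU_0=\Big(\frac{\gamma\xi}2+\beta\mu\Big)^2+\Big(\beta\mu+\frac{\gamma\mu^2}2\Big)^2+\frac{\gamma^2\mu^4}{12}\ \ge\ cN^2 .$$

By (5), $|X\Gamma|\ge cN^2$ for $\delta$ small. This proves (6). It follows that $|\zeta|^3\le Cg$ and

$$|\Gamma|+|\partial_p\Gamma|\le C|\zeta|g\le Cg^{4/3}. \tag{7}$$

*Dynamics.* The set $\mathcal M$ is affine in the expectation parameters, so the EM increment is also the gradient of the gain restricted to $\mathcal M$. In the coordinates $(\log p,\zeta)$, the Fisher metric on $\mathcal M$ is $p\,[\mathrm{diag}(1,1,\frac12)+O(\delta)]$. Therefore

$$\big(\lambda-1,\ \lambda(\zeta^+-\zeta)\big)=[\mathrm{diag}(1,1,2)+O(\delta)]\,\big(\Gamma+p\,\partial_p\Gamma,\ \nabla_\zeta\Gamma\big).$$

With (7), this yields $|\log\lambda|\le Cg$ and $cg\le|\zeta^+-\zeta|\le Cg\le C\delta$. By (1) and (7), for $\delta$ small,

$$\Gamma^+\ge\Gamma/\lambda+\kappa\ge\Gamma+cg^2 .$$

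Let $\psi(y)=\mathrm{sign}(y)|y|^{1/4}$. Using (7) again,

$$\psi(\Gamma^+)-\psi(\Gamma)\ge\frac{cg^2}{4(|\Gamma|+cg^2)^{3/4}}\ge c'g\ge c''\big(|\log\lambda|+|\zeta^+-\zeta|\big). \tag{8}$$

Fix $\delta$, take $\delta_0\le\delta/2$, and sum (8) until the run first leaves $\{p\le\delta,|\zeta|\le\delta\}$. Since $\Gamma$ is bounded, $|\log(p/p_0)|\le C$ up to and including that time. If the run does leave, the path of $(\log p,\zeta)$ has length at least $\delta/2$. Then $\psi(\Gamma)\ge c\delta-C\delta_0^{1/2}$ at the exit. For $\delta_0$ small, this gives $G_n=p\Gamma\ge cp_0$. ∎

### 2.4 Population runs with a light component

**Proposition 3** *There is $p_*>0$ such that every population run satisfies, at some iteration $t\ge1$, one of the conditions $G>0$, $\theta\in\mathcal N$ or $p>p_*$.*

**Proof** Consider states $\theta$ in the range of $M$ with $p$ small and $G(\theta)\le G(\theta^+)\le0$. Put $Y=\phi_z/\tilde\phi$ and

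$$\Lambda=\frac1qE\log(1+qY),\qquad\omega=\Lambda-\frac{p^+}q=\frac1qE[-\log(1-\tau)-\tau]\ge\frac{E\tau^2}{2q}.$$

Since $f_0$ and $\phi$ have the same first two moments,

$$G=q\Lambda+\log(1-p)-KL(\phi\|\tilde\phi)=q\Lambda-p+O(p^2m^2). \tag{9}$$

Hence $\Lambda\le1+o(1)$ as $p\to0$, and

$$|G|+\tfrac12E\tau^2\le p-p^++Cp^2m^2. \tag{10}$$

In particular $\lambda\le2$, so the same component is the lighter one at the next step.

We shall use the following fact twice.

(F) *If, along a sequence of such states, $p\to0$, $\kappa\to0$ and $z\to\bar z$ with $\bar v>0$, then $\bar z=z^*$.*

Indeed, $\lambda\nu$ has density $\phi_zf_0/f$, which tends pointwise to $\phi_{\bar z}r$. Fatou's lemma gives $u(\bar z)\le2$. Thus both terms of $\phi_{\bar z}r$ are exponentials of strictly concave quadratics, and $\phi_zf_0/\tilde\phi$ has a Gaussian envelope along the sequence. The moments of $\nu$ therefore converge. Since $\kappa\to0$, the density $\phi_{\bar z}r/u(\bar z)$ has mean $\bar\mu$ and variance $\bar v$. Lemma 1(b) gives $\bar z=z^*$.

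*Step 1: slow states.* Call a state slow if $p-p^+\le p^2$. Along slow states with $p\to0$, (1) and (10) give $\kappa\le Cpm^2\to0$ and $\chi\le Cm^2$. The first bound implies $m^+/m\to1$ and $\sigma^+/\sigma\to1$. By (2), $m\le C\log(Cm^2)$, so $m$ is bounded. Then $\chi$ is bounded, and $\sigma\ge c$ by (2). Now (F) gives $z\to z^*$.

We can thus choose $p_*$ so that all slow states with $p\le p_*$ lie in $\mathcal N$. Suppose that a run violates the proposition. None of its states with $t\ge1$ is slow, so $p^+<p-p^2$ and $p$ decreases to zero. The rest of the proof concerns this run.

*Step 2: an almost increasing quantity.* On $\{|x-\mu|\le2\sigma\}$ we have $\tau\ge p^2/2$ for small $p$. So $p^+\ge p^3/3$ and $m^+\le C\ell$, by (3). Convexity of $y\mapsto\log(1+e^y)$ gives

$$E\log(1+qY^+)\ge q\Lambda+E\Big[\tau\log\frac{Y^+}Y\Big]=q\Lambda+p^+\Big(\kappa-\int\log\frac{\tilde\phi^+}{\tilde\phi}\,d\nu\Big).$$

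The formula for the divergence of two Gaussians shows that $|\zeta^+-\zeta|\le C(m+m^+)\sqrt\kappa$. As $p^2\le p-p^+$, the last integral is at most

$$Cm^+|\tilde\zeta^+-\tilde\zeta|\le C\ell^2\big(p-p^++p\sqrt\kappa\big)\le\frac\kappa2+\epsilon,\qquad\epsilon=C(p-p^+)\ell^4 .$$

These $\epsilon$ are summable along the run, because $\int_0^1\log^4(1/y)\,dy<\infty$.

Next, the derivative of $a\mapsto a^{-1}E\log(1+aY^+)$ is $-a^{-2}$ times an increasing function of $a$, whose value at $q^+$ is $q^+\omega^+$. Integrating from $q^+$ to $q$, we arrive at

$$\Lambda^+\ge\Lambda+\frac{p^+}q\Big(\frac\kappa2-\epsilon\Big)+\Big(1-\frac{q^+}q\Big)\omega^+. \tag{11}$$

Since $p^+/q\le\Lambda$, we have $\Lambda^+\ge(1-\epsilon)\Lambda$. Hence $\Lambda$ converges to some $\Lambda_\infty\in(0,1]$, and the terms in $\kappa$ and $\omega^+$ of (11) are summable.

If $\Lambda_\infty<1$, then $q^+/q$ eventually stays away from 1, so $\omega\to0$. If $\Lambda_\infty=1$, then $G/p\to0$ by (9), and (1) forces $\lambda\to1$. In both cases

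$$\lambda\to\Lambda_\infty\in(0,1],\qquad\omega\to0,\qquad\sum_t\kappa_t<\infty. \tag{12}$$

*Step 3: $z$ is bounded.* The density of $\nu$ is at most $\phi_zf_0/(\lambda(1-p)\tilde\phi)$. Since $KL(\nu\|\phi_z)\ge0$, (3) and (12) give

$$\int\log r\,d\nu\ge-C. \tag{13}$$

Let $s^2$ be the larger of the two true variances. There are three cases.

- If $s<1$, then $\log r\le C-cx^2$, and (13) bounds $z$.
- If $s=1$, the other true variance is below 1. After a reflection, $r(x)\asymp e^{ax}$ for some $a>0$, and (13) gives $\mu\ge-C$.
- If $s>1$, then $r(x)\ge ce^{|x|}$.

So, if $z$ is unbounded, we may reflect and pass to a subsequence along which $\mu\ge-C$ and $\mu+\sigma\to\infty$, while $r(x)\ge ce^{ax}$ for $x>0$, with $a>0$. Since $\tilde\phi/\phi\to1$ uniformly on $|x|\le\ell$,

$$\lambda\ge\frac14\int_{|x|\le\ell}\min\Big(\phi_zr,\ \frac{f_0}p\Big). \tag{14}$$

Suppose first that $\sigma\le1$ along a further subsequence, and fix $b>2$. The density $f_0$ decreases in its right tail. By (3), it is thus at least $3p/(16\sigma)$ on $[\mu-b\sigma,\mu-2\sigma]$. On the same interval $\sigma\phi_zr\to\infty$. So (14) gives $\liminf\lambda\ge3(b-2)/64$ for every $b$, contradicting (12).

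Suppose next that $\sigma>1$. Define $x_p$ by $P(x>x_p)=p$. Gaussian tails give $x_p\asymp\sqrt\ell$ and $f_0(x_p)/p\to\infty$. As $\mu$ is the mean of a density bounded by $f_0/p$, we have $\mu\le E(x\mid x>x_p)\le x_p+1$. Let $y=\min(\mu+\sigma,x_p)$. Then $y\to\infty$, $\sigma\le Cy$, and $[y-1,y]$ lies within $2\sigma$ of $\mu$. On this interval,

$$\phi_zr\ge ce^{ay}/y\to\infty,\qquad f_0/p\ge f_0(x_p)/p\to\infty .$$

Again (14) contradicts (12).

*Step 4: the variance cannot tend to zero.* A limit point of $z$ with positive variance would be $z^*$ by (F), and the run would enter $\mathcal N$. So $\sigma\to0$.

Let $h=p/\sigma$, which is bounded by (3). Integrating $\tau^2$ over $|x-\mu|\le\sigma$ gives $\omega\ge ch$, so $h\to0$. In the variable $y=(x-\mu)/\sigma$, the measure $\lambda\nu$ has density

$$\phi(y)\,\frac{f_0(\mu+\sigma y)}{(1-p)\tilde\phi(\mu+\sigma y)+h\phi(y)}. \tag{15}$$

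Hence $r(\mu)=\lambda+o(1)\to\Lambda_\infty$. Level sets of $r$ are finite and $\mu^+-\mu\to0$. So $\mu$ converges to a point $x_0$ with $r(x_0)\le1$.

Now treat $\sigma$, $h\ge0$, $\mu$, $p$ and $\tilde\zeta$ as independent parameters in (15). After normalization, the mean of (15) is odd in $\sigma$ and its variance is even in $\sigma$. Their first two derivatives in $\sigma$ are jointly continuous in all the parameters, by dominated convergence. At $\sigma=0$ the variance is at least 1, because the factor multiplying $\phi(y)$ is nondecreasing in $|y|$. At $h=p=0$ and $\tilde\zeta=0$, that factor is $r(\mu+\sigma y)$. Taylor's formula in $\sigma$ therefore gives

$$\mu^+-\mu=v\,[(\log r)'(x_0)+o(1)],\qquad v^+\ge v+v^2[(\log r)''(x_0)+o(1)].$$

The second relation implies $\sum_tv_t=\infty$. If $r'(x_0)\ne0$, the first gives $\kappa\ge(\mu^+-\mu)^2/(2v)\ge cv$, contradicting (12). If $r'(x_0)=0$, then $r''(x_0)>0$ by Lemma 1(a). The variance then eventually increases, contradicting $\sigma\to0$. ∎

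### 2.5 Absence of degeneracy

**Proof of Theorem 1** By (3), there is a compact set $\mathcal K$ whose interior contains every point in the range of $M$ with $p\ge p_*$. By Proposition 3, the population run from any $\theta\in\mathcal C\cup\mathcal K$ reaches one of

$$\{G>0\},\qquad\mathcal N,\qquad\mathrm{int}\,\mathcal K$$

at some time $t\ge1$. These three targets meet $\mathcal M$ in relatively open sets.

Since $M_n\to M$ locally uniformly, $\theta$ has a neighborhood that $M_n^t$ sends, for large $n$, into a fixed compact subset of the same target. The intermediate iterates also lie in a fixed compact set. Finitely many of these neighborhoods cover $\mathcal C\cup\mathcal K$.

For large $n$, a sample run from $\mathcal C\cup\mathcal K$ thus stays in a fixed compact set until it returns to $\mathcal K$, or reaches a fixed compact subset of $\{G>0\}$ or of $\mathcal N$. In the first case we repeat the argument. In the second, Proposition 1 confines the run forever. In the third, $p_0$ is bounded below, and Proposition 2 followed by Proposition 1 does so. This provides $\mathcal C'$.

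On $\mathcal C'$, the two standard facts of Section 2.1 give

$$G_n(\theta^+)-G_n(\theta)\ge c|\theta^+-\theta|^2\ge c'|\nabla G_n(\theta)|\,|\theta^+-\theta| .$$

A sequence that lies in a compact set and satisfies these inequalities for an analytic function converges (Absil et al. 2005). Its limit is a fixed point of EM, hence a root of the likelihood equations. ∎

## 3 EM algorithm with three or more components

### 3.1 Collapse in large samples

Step 4 used the fact that $r$ has no local maximum below 1. Three components suffice to create one. For

$$f_0=0.48\,\phi_{(-1,\,0.01)}+0.04\,\phi_{(0,\,0.01)}+0.48\,\phi_{(1,\,0.01)},$$

the ratio of $f_0$ to the normal density with the same mean and variance has a nondegenerate local maximum at 0, of height about $0.39$. This property survives small perturbations of the parameters, including the splitting of a component. So the next theorem applies to mixtures with exactly $K$ components, for every $K\ge3$.

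**Theorem 2** *Let $f_0$ be a finite normal mixture with mean 0 and variance 1. Suppose that $r=f_0/\phi$ satisfies $r(x^*)<1$, $r'(x^*)=0$ and $r''(x^*)<0$ at some point $x^*$. For each $K\ge2$ there are a nonempty open set $\mathcal U\subset\Theta_K$ and a constant $A$ such that, with probability tending to one, almost every start in $\mathcal U$ leads to an iterate with*

$$\min_k\sigma_k<A\,\frac{\log n}n .$$

**Proof** The sample is no longer standardized. Let $\hat z$ be its mean and variance, and put

$$\hat u(z)=\frac1n\sum_i\frac{\phi_z(x_i)}{\phi_{\hat z}(x_i)},\qquad d(z)^2=(\mu-x^*)^2+v,\qquad h=\sum_{k\ge2}\frac{p_k}{\sigma_k},\qquad \epsilon=h+|z_1-\hat z| .$$

Define $\mathcal U$ by $|z_1-z^*|<\eta$, $h<\eta$, and $d(z_k)<\eta$ for $k\ge2$. We choose $\delta$ small, then $A$ large and $\eta$ small. By Taylor's formula,

$$r(x^*)-Cd^2\le u(z)\le r(x^*)-cd^2\qquad\text{for }d\le2\delta. \tag{16}$$

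Let $y_i=(x_i-\mu)/\sigma$. With probability tending to one, uniformly for $d\le2\delta$, $\sigma\ge A(\log n)/n$ and $j=0,1,2$,

$$\frac1n\sum_iy_i^j\frac{\phi_z(x_i)}{\phi(x_i)}=\int y^j\phi(y)r(\mu+\sigma y)\,dy+O(A^{-1/2}),\qquad\frac1n\sum_i(1+y_i^2)\phi_z(x_i)e^{2x_i^2}\le C. \tag{17}$$

Indeed, the summands and their variances are $O(1/\sigma)$, and their Lipschitz constants in $z$ are polynomial in $n$. Bernstein's inequality on a grid of polynomial size gives (17). For $\epsilon$ small we also have

$$|1/f-1/\phi_{\hat z}|\le C\epsilon\,e^{2x^2},\qquad|1/\phi_{\hat z}-1/\phi|\le o(1)\,e^{2x^2}. \tag{18}$$

Consider a run from $\mathcal U$ whose standard deviations never fall below $A(\log n)/n$. We show by induction that $d(z_k)\le\delta$ for $k\ge2$ and that $\epsilon_t\le C\eta\rho^t$, where $\rho=(1+r(x^*))/2<1$.

By (17) and (18), for $k\ge2$ the quantities $p_k^+/p_k$, $(\mu_k^+-\mu_k)/\sigma_k$ and $\sigma_k^+/\sigma_k$ are as close as we wish to $r(x^*)$, 0 and 1. Hence $h^+\le\rho h$ and $d(z_k^+)\le2\delta$. The updated mixture has the sample mean and variance, so $|z_1^+-\hat z|\le Ch^+$. This gives the bound on $\epsilon$. With $\kappa_k=KL(\phi_{z_k^+}\|\phi_{z_k})$, Jensen's inequality gives

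$$\sum_i\frac{\phi_{z_k^+}(x_i)}{f(x_i)}\ge e^{\kappa_k}\sum_i\frac{\phi_{z_k}(x_i)}{f(x_i)},\qquad\text{so}\qquad\hat u(z_k^+)\ge\hat u(z_k)+c\kappa_k-C\epsilon. \tag{19}$$

Summing (19) over the past iterations yields $u(z_k^+)\ge r(x^*)-C(\eta+A^{-1/2})$. By (16), $d(z_k^+)\le\delta$, which completes the induction.

Thus $z_1\to\hat z$, and $p_k\to0$ and $\kappa_k\to0$ for $k\ge2$. Every limit point of $z_k$ is fixed by the map $F$ that sends $z$ to the mean and variance of the sample weighted by $\phi_z(x_i)/\phi_{\hat z}(x_i)$. Let $m_3,m_4$ be the central moments of these weights at such a point. Then

$$DF=\begin{pmatrix}1&m_3/(2v^2)\\ m_3/v&(m_4-v^2)/(2v^2)\end{pmatrix}.$$

This matrix is invertible, because the weights charge at least three points. By Lemma 2, $m_3\neq0$ almost surely, so $\det(DF-I)=-m_3^2/(2v^3)<0$. Hence the fixed point is isolated, and $DF$ has an eigenvalue larger than 1. The run therefore converges to one of countably many points $\theta_\infty$, all with $p_2=\dots=p_K=0$.

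It remains to see that the corresponding starts form a null set, by the argument used for saddle points in Lee et al. (2016). Let $\mathcal M_K$ be the manifold of mixtures with the sample mean and variance, with coordinates $(p_k,z_k)_{k\ge2}$. The EM map extends analytically to a neighborhood of $\theta_\infty$. Its derivative there is block triangular, with diagonal blocks $\hat u(z_k)$ and $DF(z_k)$. So it is invertible and has an expanding direction. By the center-stable manifold theorem (Shub 1987, Theorem III.7), the points whose orbits stay near $\theta_\infty$ lie in a submanifold of positive codimension.

Finally, EM pulls null subsets of $\mathcal M_K$ back to null sets. To see this, write $p_k\phi_{z_k}=\exp(\alpha_k\cdot T)$ with $T=(1,x,x^2)$, and put $S_k=\int Tp_k\phi_{z_k}$. Then $dS_k=H_k\,d\alpha_k$ with $H_k$ positive definite, and

$$S^+=\nabla_\alpha\,\frac1n\sum_i\log\sum_ke^{\alpha_k\cdot T(x_i)}.$$

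The Hessian of this function has kernel $\{(a,\dots,a):a\in\mathbb R^3\}$. No nonzero vector of this kernel satisfies $\sum_kdS_k=0$. So the EM map has rank $3K-3=\dim\mathcal M_K$ everywhere, both on $\Theta_K$ and on $\mathcal M_K$. Taking the union over all limits and all times completes the proof. ∎

### 3.2 Cost of random restarts

Consider the following common initialization. Draw $K$ observations at random, assign each data point to the nearest one, and start from the proportions, means and variances of the $K$ groups.

**Theorem 3** *There are absolute constants $s,c>0$ with the following property. For every tolerance $\varepsilon>0$ and every $K=3B$ with $B\ge3$, there is a $K$-component mixture, with all variances equal to $s^2$ and all proportions at least $c/K$, for which this initialization gives*

$$\limsup_{n\to\infty}\ \Pr\big(\sigma_k\ge\varepsilon\text{ for all }k\text{ and all iterations}\big)\le e^{-cK}.$$

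**Proof** We take $f_0(x)=B^{-1}\sum_{j=1}^Bf_1(x-jR)$, where $R$ is large and

$$f_1=\tfrac{1-s^2}2\big(\phi_{(-1,s^2)}+\phi_{(1,s^2)}\big)+s^2\phi_{(7,s^2)} .$$

*One block.* Run two-component population EM on $f_1$, starting from a cut at any point of $[2,5]$. For the right component put $Q=s^2/v$, $y=(\mu-7)/s$ and $h=p/\sigma$. Initially $Q=1+o(1)$, $y=o(1)$ and $h=O(s)$ as $s\to0$.

Suppose that $Q\ge1/2$, $|y|\le1$ and $h=O(s)$. By moment matching, the left component has parameter $(\tilde\mu,\tilde v)=z^*+O(s^2)$. Also $f=(1-p)\tilde\phi\,(1+O(h))$ uniformly in $x$. The function $\phi_zf_1/\tilde\phi$ is a combination of three normal densities. They have the common variance $w=(1/v+1/s^2-1/\tilde v)^{-1}$ and the means $w(\mu/v+a/s^2-\tilde\mu/\tilde v)$, for $a=-1,1,7$. The last has mass of order $s$, and the others have mass $O(e^{-c/s^2})$. It follows that

$$h^+\le Csh,\qquad Q^+=Q+1+O(s^2+hQ),\qquad y^+=\frac{yQ+O(s)}{Q+1+O(s^2)}+O(h).$$

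For a small fixed $s$, induction gives $h_t\le(Cs)^{t+1}$, $|y_t|\le1$ and $(t+1)/2\le Q_t\le2(t+1)$. Hence $\sigma<\varepsilon/2$ at an iteration $T$ depending only on $\varepsilon$.

*Good blocks.* The $K$ drawn observations are i.i.d. Each consists of a uniform block label and an offset with density $f_1$. Call an interior block good if it supplies exactly two of them, with offsets in $[-2,2]$ and $[6,8]$, and if each neighboring block supplies at least one.

Each interior block is good with probability at least an absolute positive constant. Changing one draw changes the number of good blocks by at most 6. By the bounded differences inequality, there is no good block with probability at most $e^{-2cK}$, for an absolute $c>0$.

*Decoupling.* Fix labels and offsets with a good block, and translate that block to the origin. We claim that, for all large $R$, the population run has some $\sigma_k<\varepsilon$ by iteration $T$. Suppose that this fails along a sequence $R\to\infty$. In this part constants may depend on $K$, $\varepsilon$ and the draws. We prove by induction on $t\le T$ that:

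(i) the two components of the good block, with proportions multiplied by $B$, converge to the one-block run;

(ii) every other term $p_k\phi_{z_k}(x)$ tends to zero for each fixed $x$.

Both statements hold at $t=0$, since $\phi_z(x)\le C/\max(\sigma,|x-\mu|)$. Assume them at time $t$.

For each block, some component received mass at least $c$ within distance 8 of that block's origin, in the assignment that produced $\theta_t$. Its mean is then within $8+C\sigma_k$ of that origin, and $\varepsilon\le\sigma_k\le CR$. So $f\ge e^{-CR}$ within $\sqrt R$ of every block's origin. The rest of the line contributes $O(e^{-cR})$ to moments of order at most two. The two good components have densities $O(e^{-cR^2})$ on $|x|>R/2$, so that region is negligible in their update. Dominated convergence on $|x|\le R/2$ gives (i) at time $t+1$.

Any other component receives a mass $a\to0$ from $|x|\le R/2$. If $p_k^+\le2a$, its new term is at most $2a/\varepsilon$. Otherwise $(\mu_k^+)^2+v_k^+\ge R^2/8$, and its new term is $O(1/R)$ at fixed $x$. This gives (ii). At time $T$, (i) contradicts our supposition, which proves the claim.

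By dominated convergence over the draws, we can fix $R$ so that the population run has some $\sigma_k<\varepsilon$ by time $T$ with probability at least $1-e^{-cK}$. Given the draws, the first $T$ sample iterates converge to the population ones as $n\to\infty$. The theorem follows. ∎

## 4 Discussion

Degeneracy is often prevented by constraints (Hathaway 1985) or penalties (Chen and Tan 2009), whereas Biernacki and Chrétien (2003) argued for restarts. Theorem 1 supports their position for large samples in the correctly specified two-component model. It is uniform over starts, so these may depend on the data. The probability of degeneracy tends to zero for every initialization that is tight in $\Theta_2$. Examples are a random partition, the rule of Section 3.2, and two random observations used as means, with the sample variance and equal proportions.

Suppose moreover that a growing number of starts is drawn independently from a law whose support is a compact subset of $\Theta_2$ containing the true parameter. For large $n$, no run has to be discarded. Some start approaches the true parameter, EM does not decrease the likelihood, and $G_n\to G$ uniformly on $\mathcal C'$. The best limit is therefore consistent, up to labels.

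With more components the picture changes. A light component can be caught at a local maximum of $r$ where the fitted density already exceeds the true one. Its proportion then decays geometrically while its variance shrinks, and more data do not help. This contrasts with the known-variance case. There, Zhang et al. (2019) studied how a light component regains weight in two-component models, and Balanov and Bendory (2026) proved that univariate population EM with free proportions and distinct initial means recovers the true density for every $K$. Theorem 3 is in the spirit of the exponential bound of Jin et al. (2016), which concerns bad local maxima with fixed proportions and variances.

The limits of our results should be noted. Theorem 1 does not say that each run reaches the consistent root, and it gives no explicit sample size. Theorem 2 takes a standard deviation down to the spacing of the data, up to a logarithm, and hence below any fixed tolerance. It does not decide whether the likelihood then diverges. In Theorem 3, the distance between blocks depends on $K$ and on the tolerance. We leave open the multivariate analogue of Theorem 1.

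## Appendix

We prove the two lemmas used above. The first counts zeros under Gaussian smoothing, as Silverman (1981) did for kernel estimates and Balanov and Bendory (2026) did for mixtures with known variance. It relies on the variation diminishing property (Karlin 1968): if a nonzero continuous function has $S$ sign changes, and its convolution with a normal density converges absolutely everywhere, then that convolution has at most $S$ zeros, counted with multiplicity.

**Lemma 1** *Let $f_0$ be as in Section 2.*

*(a) The function $r$ has at most three critical points. If $r'(x)=0$ and $r(x)\le1$, then $r''(x)>0$.*

*(b) The only $z$ with $u(z)<\infty$ for which $\phi_zr/u(z)$ has mean $\mu$ and variance $v$ is $z^*$.*

*(c) The skewness and the excess kurtosis of $f_0$ are not both zero.*

**Proof** Write $r=e^{q_1}+e^{q_2}$, with polynomials $q_j$ of degree at most two. If one true component were $\phi$, the other would have the same two moments and would be $\phi$ too. So none of $q_1$, $q_2$ and $q_1-q_2$ is constant. In particular, $r$ tends to 0 or $\infty$ at each end of the line.

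We first show that $r'$ has at most three zeros, with multiplicity. Put $A=q_1'$, $B=q_2'$ and $W=A'B-AB'$, which is a constant. If $W=0$, then $r'=Ae^{q_2}(e^{q_1-q_2}+\mathrm{const})$ and the bound is clear.

Otherwise, exchange the labels if needed so that $W>0$. Then $A$ and $B$ have no common zero. The zeros of $r'$ are those of $V=q_1-q_2+\log|A/B|$ on the intervals $I_+=\{A>0>B\}$ and $I_-=\{A<0<B\}$, and

$$AB\,V'=W+AB(A-B).$$

On $I_-$ the right side is positive, so $V$ has at most one zero there. On $I_+$ the product $A(-B)(A-B)$ has three positive affine factors, and its logarithm has negative second derivative. So $V'$ has at most two zeros there, and $V$ at most three. If both intervals are nonempty, the three factors have slopes of the same sign. Then $V'$ has at most one zero on $I_+$, and $V$ at most two. In all cases the total is at most three.

(a) The nonzero function $f_0-\phi$ is orthogonal to all quadratics, so $r-1$ changes sign at least three times. Hence $r'$ changes sign at least twice, and all its zeros are simple. If it has two zeros, $r$ crosses 1 on each of its three intervals of monotonicity. If it has three, $r$ has the same limit at both ends. The number of crossings is then even, hence four, and again there is one on each interval. So every local maximum of $r$ exceeds 1, which gives (a).

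(b) The stated property means that $\mu$ is a multiple zero of $u_\mu(\cdot,v)$. It holds at $z^*$. The function $u_\mu(\cdot,v)$ is a Gaussian convolution of $r'$, and also of $u_\mu(\cdot,v')$ for each $v'<v$. So it has at most three zeros, with multiplicity. If one of them is multiple, it is the only multiple zero, and there is at most one sign change. No multiple zero can then occur at any larger variance. Thus at most one $z$ has the property.

(c) The skewness and excess kurtosis are $\partial_\mu^3u(z^*)$ and $\partial_\mu^4u(z^*)$. If both vanished, $u_\mu(\cdot,1)$ would have a zero of order at least four. ∎

**Lemma 2** *Let $n\ge9$. For Lebesgue almost every sample, there is no $z\ne\hat z$ for which the weights proportional to $\phi_z(x_i)/\phi_{\hat z}(x_i)$ have mean $\mu$, variance $v$ and zero third central moment.*

**Proof** For $z\ne z'$ and $y=(x-\mu)/\sigma$, let

$$\Psi(x)=\Big(x-\mu',\ (x-\mu')^2-v',\ y\frac{\phi_z}{\phi_{z'}},\ (y^2-1)\frac{\phi_z}{\phi_{z'}},\ y^3\frac{\phi_z}{\phi_{z'}}\Big).$$

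An exceptional sample satisfies $\sum_i\Psi(x_i)=0$ for some $(z,z')$.

Where the vectors $\Psi'(x_i)$ span $\mathbb R^5$, the solutions $(x_1,\dots,x_n,z,z')$ form a manifold of dimension $n-1$. Its projection on the sample space is null.

Elsewhere there is a unit vector $a$ with $a\cdot\Psi'(x_i)=0$ for all $i$. The coordinates of $\Psi$ and the constant function are linearly independent, so $a\cdot\Psi'$ is a nonzero analytic function. Each $x_i$ is then a simple zero of this function or of one of its derivatives. By the implicit function theorem, $x_i$ is locally a smooth function of the eight parameters $(a,z,z')$. These samples thus lie in countably many smooth images of eight-dimensional sets, which are null for $n\ge9$. ∎
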